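# Implementation in Cursed Sequential Equilibrium: A Sharp Threshold for Independent Uniform Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which social choice functions can be implemented when players follow the cursed sequential equilibrium of Fong, Lin and Palfrey, with cursedness $\chi\in(0,1)$. Values are private and types are independent. Implementation means that some equilibrium of a finite multi-stage mechanism with observed actions yields the desired outcome. Suppose each of $n\ge2$ players has $M$ equally likely types, with $M$ large. Then every social choice function, on every finite outcome set and for all preferences, is exactly implementable without transfers if and only if $\chi>1/n$. When types are strings of uniform digits of unequal lengths, the threshold is the largest share of the digits held by one player. Necessity follows from a bound on forecast errors that does not depend on the number of stages. For vanishing cursedness and payoff-irrelevant private labels, we obtain a revelation principle with one extra bit per player, valid for two players or for mechanisms in which players take turns before the last stage. We also find the exact condition under which a seller who offers no subsidies can asymptotically extract the full surplus from bidders with independent uniform values.

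## 1 Introduction

In the cursed equilibrium (CE) of Eyster and Rabin (2005), players underestimate the link between their opponents' types and actions, but predict the distribution of actions correctly. With private values only that distribution matters, so CE coincides with Bayesian Nash equilibrium. A designer who faces such players can implement exactly the Bayesian incentive compatible social choice functions (Myerson, 1979).

Fong, Lin and Palfrey (2023), henceforth FLP, extend the theory to multi-stage games. In their cursed sequential equilibrium (CSE), a mistaken inference at one stage becomes a mistaken forecast at the next. Their examples on public goods, reputation and voting show that cursedness then matters even with private values. This leaves open how much it can matter. Which incentive constraints does CSE still impose once we range over all games? Direct mechanisms cannot answer this question, because in one-stage games CSE is just CE.

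Section 2 sets out the model. In Section 3 we bound the forecast errors of a cursed player in every game of the FLP class. If a profile of opponents' types has prior probability $p$, then the player gives each path of that profile's play at least $p^{\chi/(1-\chi)}$ times its true probability (Proposition 1). The bound does not involve the horizon. We then construct two protocols that together attain its exponent.

Section 4.1 contains the main result, Proposition 2. Let each player's type be a string of independent uniform digits from a large alphabet. *Every social choice function is implementable, for all private-value preferences, if and only if each player holds less than a share $\chi$ of all the digits.* With $n$ equally informed players the condition is $\chi>1/n$. Above the threshold, implementation is exact and needs neither transfers nor private messages. At or below it, there are environments in which no mechanism succeeds, however long it is. Section 4.2 shows that for a fixed outcome set any positive cursedness suffices, for arbitrary independent priors, provided two players' priors are diffuse enough.

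Section 4.3 turns to a given environment and small $\chi$. Each player has a payoff type and one of $M$ payoff-irrelevant labels. As $\chi\to0$ and $\chi\ln M\to\lambda<\infty$, the implementable set converges to a polytope described by direct mechanisms with one extra bit per player. This covers all two-player mechanisms, and all mechanisms in which players take turns before the last stage.

Section 4.4 studies auctions with independent values, uniform on a grid of $M\to\infty$ points. We require voluntary participation, ex post individual rationality and no subsidies. Revenue approaches the full surplus exactly when the limit of $\chi\ln M$ is at least $\frac1{n-1}\ln\frac n{n-1}$.

Apart from FLP, the closest work concerns sequential persuasion of a receiver who mixes prior and Bayesian posterior, as a cursed player does. Azrieli and Das (2026) show that a sender gains because such a receiver never rules out a state. They also show that the sender's power remains limited with arbitrarily many signals. Kobayashi (2026) and Yang and Yang (2026) characterize the updating rules under which sequential persuasion has no value. These papers have a committed sender, whereas our speakers must be willing to send every message. Proposition 1 is a "grain of truth" property in the sense of Kalai and Lehrer (1993). Its concavity step is related to the analysis of underreaction by Epstein, Noor and Sandroni (2010).

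Our construction adapts the jointly controlled lotteries of Aumann, Maschler and Stearns (see Aumann and Maschler, 1995). Mistaken or heterogeneous beliefs are exploited for design by Eliaz and Spiegler (2007) and Jehiel (2011), and Bose and Renou (2014) use preliminary communication to shape the beliefs of ambiguity-averse agents. Chen, Eden and Wang (2021) design static auctions for cursed bidders with interdependent values. With Bayesian players, incentive constraints can be relaxed by correlation (Crémer and McLean, 1988) or by linking many decisions (Jackson and Sonnenschein, 2007). We use neither. The sequential cursed equilibrium of Cohen and Li (2023) is a different concept, and our results do not concern it.

## 2 The Model

Throughout, $\chi\in(0,1)$, $n\ge2$, $M\ge2$, $[M]=\{1,\dots,M\}$, and
$$\kappa=\frac{\chi}{1-\chi}.$$

### 2.1 Cursed Sequential Equilibrium

We use the finite multi-stage games with observed actions of FLP. Player $i\in N=\{1,\dots,n\}$ has a type $\theta_i$ in a finite set $\Theta_i$, and the common prior $\mathcal F$ has full support. At each public history $h$ the players simultaneously choose from finite action sets that do not depend on their types. The actions are then observed. A game that stops early is padded with stages in which nobody has a choice.

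Given behavioral strategies $\sigma$ and beliefs $\mu$, player $i$'s *forecast* is the average strategy
$$\bar\sigma_{-i}(a_{-i}|h,\theta_i)=\sum_{\theta_{-i}}\mu_i(\theta_{-i}|h,\theta_i)\,\sigma_{-i}(a_{-i}|h,\theta_{-i}).$$
She perceives the others as playing $\sigma^\chi_{-i}=\chi\bar\sigma_{-i}+(1-\chi)\sigma_{-i}$. Starting from $\mathcal F(\cdot|\theta_i)$, she applies Bayes' rule to this perception:
$$\bar\sigma_{-i}(a_{-i}|h,\theta_i)\,\mu_i(\theta_{-i}|(h,a),\theta_i)=\mu_i(\theta_{-i}|h,\theta_i)\,\sigma^\chi_{-i}(a_{-i}|h,\theta).\tag{1}$$
When the forecast is positive, her belief in $\theta_{-i}$ is therefore multiplied by
$$\chi+(1-\chi)\,\frac{\sigma_{-i}(a_{-i}|h,\theta_{-i})}{\bar\sigma_{-i}(a_{-i}|h,\theta_i)}.\tag{2}$$

An assessment is *$\chi$-consistent* if it is a limit of assessments with totally mixed strategies and beliefs given by (1). By compactness, every $\sigma$ is part of a $\chi$-consistent assessment, and beliefs can be taken to be defined at terminal histories too. Such beliefs satisfy (1). They have full support because (2) is at least $\chi$.

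A *$\chi$-CSE* is a $\chi$-consistent assessment in which every type maximizes her perceived expected payoff at every history.

### 2.2 Mechanisms

An *environment* consists of independent types, a finite outcome set $X$, and private-value utilities $u_i(x,\theta_i)$. A *mechanism* is a game form as above that assigns a lottery in $\Delta(X)$ to each terminal history.

**Definition 1.** A social choice function $f:\Theta\to\Delta(X)$ is *implementable* if some mechanism has a $\chi$-CSE whose true outcome distribution, conditional on each $\theta$, is $f(\theta)$.

As in the revelation principle, we ask for one equilibrium. Participation constraints are imposed only in Section 4.4.

**Lemma 1.** *In a $\chi$-consistent assessment, a player's perceived probability of a continuation path is the product of her own action probabilities and her forecasts along that path. With independent types, her beliefs and forecasts do not depend on her own type.*

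*Proof.* Iterate (1) along the path and sum over $\theta_{-i}$. The second statement follows from (2) by induction when strategies are totally mixed, and it is preserved in the limit. ∎

With private values, each type thus solves an ordinary dynamic program against opponents who play her forecast.

**Definition 2.** Given an assessment, the game from history $h$ is *neutral* for player $i$ if, at $h$ and at every later history, all her continuation strategies give the same perceived lottery over $X$. Its *value* is that lottery at $h$.

If the game is neutral for a player, each of her strategies is sequentially rational, whatever her preferences.

## 3 General Properties of Cursed Forecasts

The first result allows correlated types and interdependent values. Fix a player $i$, a type profile $\theta$ and a history $h$. Let $\pi$, $q$ and $\bar\pi$ be the products along $h$ of $\sigma_{-i}$, $\sigma^\chi_{-i}$ and $\bar\sigma_{-i}$, respectively. Thus $\pi$ is the true weight of the opponents' play, and $q$ is its perceived weight.

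**Proposition 1.** *In every $\chi$-consistent assessment,*
$$q\ \ge\ \mathcal F(\theta_{-i}|\theta_i)^{\kappa}\,\pi .$$
*The inequality is strict if $\pi>0$ and $\mathcal F(\theta_{-i}|\theta_i)<1$.*

*Proof.* Write $p=\mathcal F(\theta_{-i}|\theta_i)$. We may assume $\pi>0$, so that $q>0$. Iterating (1) gives $pq=\bar\pi\,\mu_i(\theta_{-i}|h,\theta_i)\le\bar\pi$. The weighted arithmetic-geometric mean inequality, applied at each stage, gives
$$q\ge\bar\pi^{\chi}\pi^{1-\chi}\ge(pq)^{\chi}\pi^{1-\chi}.$$
Dividing by $q^\chi$ proves the bound. Equality requires $\bar\sigma_{-i}=\sigma_{-i}$ at each action along $h$. In that case $q=\pi$, and so $p=1$. ∎

FLP show that, in a fixed game, limits of $\chi$-CSE as $\chi\to0$ are sequential equilibria. Proposition 1 gives a bound on incentives that is uniform over games.

**Corollary 1.** *Suppose payoffs lie in $[0,1]$. In a $\chi$-CSE, no deviation raises the true expected payoff of type $\theta_i$, evaluated at the start of the game, by more than $2\kappa H$. Here $H$ is the Shannon entropy of $\mathcal F(\cdot|\theta_i)$, in nats.*

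*Proof.* See Appendix A.

We next construct errors of the size that Proposition 1 permits. A *digit* is a coordinate of a player's type that is uniform on $[M]$ and independent of all other coordinates of $\theta$. It is *fresh* if no earlier behavior has depended on it. By (2), beliefs about fresh digits remain uniform and independent of everything else, as long as forecasts are positive. Forecasts are positive in both protocols below.

**The elimination protocol.** Each participant has a fresh digit and a public list, initially $[M]$. In each of $M-1$ stages, every participant simultaneously strikes one entry from her list. Her strategy is to choose uniformly among the listed entries other than her digit. Her last remaining entry is her *announcement*. She is *intact* as long as her digit is on her list.

In actual play every participant stays intact and announces her digit. A cursed observer, however, thinks that each stage may have removed it.

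**Lemma 2.** *Fix a player $i$, and let $J$ be the set of participants other than $i$.*

1. *At every history of the elimination protocol, $i$'s forecast is uniform on the product of the lists of the players in $J$.*
2. *At every history that ends the protocol, she believes that a given set of $s$ members of $J$ are all intact with probability*
$$\gamma_s=\prod_{m=2}^M\Big[1-\chi+\chi\big(1-\tfrac1m\big)^s\Big]\le 2^se^{s^2}M^{-\chi s}.$$

*In particular, $c_M:=\gamma_1=\prod_{m=2}^M(1-\chi/m)$ satisfies $M^{-\chi}\le c_M\le(2/M)^\chi$.*

*Proof.* See Appendix A.

**The confession protocol.** This protocol follows an elimination protocol with the same $k\ge2$ participants. It has parameters $\varepsilon\in(0,1)$ and $\tau$. In each of at most $\tau+1$ stages, the participants simultaneously say 0 or 1. Intact players always say 0. The others say 1 with probability $\varepsilon$ in each of the first $\tau$ stages, and with probability one in the last. The game stops as soon as anyone says 1. If nobody does, the protocol is *passed*.

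In actual play the protocol is passed with probability one. The next lemma turns it into a lottery that no participant believes she can influence.

**Lemma 3.** *Fix $k\ge2$ and $\zeta\in(0,\kappa)$. For all large $M$ there are $\varepsilon$, $\tau$ and a number $A_k\in(0,M^{-(k-1)\zeta}]$ with the following property. Suppose the game after the confession protocol is passed is neutral for all $k$ participants, with a common value $G$. Then for every lottery $R$, the outcomes at the stopping histories can be chosen so that the game from the start of that protocol is neutral for all of them, with value*
$$A_kG+(1-A_k)R.$$

*Proof.* See Appendix A.

A single round of confessions would give only the exponent $\chi$. Slow confession raises it to $\kappa$, because the players keep expecting a confession and learn too little from its absence.

## 4 Implementation in $\chi$-CSE

### 4.1 The Threshold for Implementing Every Social Choice Function

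**Example 1.** There are two players with five equally likely types each, two outcomes, and $\chi=1/2$. Let $f$ be any deterministic social choice function. The players run the elimination protocol on their types and announce $\hat\theta$. Each then believes that the other is intact with probability $c_5=63/128$. Finally, each says 0 if intact and 1 otherwise. The mechanism chooses $f(\hat\theta)$ with the probability in the table, and the other outcome with the remaining probability.

| | Player 2 says 0 | Player 2 says 1 |
|---|---|---|
| Player 1 says 0 | $1$ | $1/65$ |
| Player 1 says 1 | $1/65$ | $4097/4225$ |

Each player believes that either message gives the two outcomes equal probability, so the whole game is neutral. In fact $\hat\theta=\theta$ and both players say 0. Hence $f$ is implemented.

With unrestricted outcome sets, this construction can require a larger forecast error than Proposition 1 allows. The main result identifies exactly when some mechanism succeeds.

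**Proposition 2.** *Fix positive integers $d_1,\dots,d_n$, and let $d=\max_id_i$ and $D=\sum_id_i$. Let types be independent and uniform on $\Theta_i=[M]^{d_i}$.*

1. *If $\chi>d/D$, there is $M_0$, depending only on $\chi$ and $d_1,\dots,d_n$, with the following property. For $M\ge M_0$, every social choice function into every finite outcome set is implementable, for all private-value utilities. The mechanism and the equilibrium do not depend on the utilities.*
2. *If $\chi\le d/D$, then for every $M\ge2$ there are an outcome set, private-value utilities and a social choice function that is not implementable.*

*In particular, when each player has $M$ equally likely types, the threshold is $1/n$.*

*Proof.* See Appendix B.

To see the idea, take $d_i=1$ for all $i$. Simultaneous elimination produces $M$ type profiles: the $M-1$ profiles that are struck out and the one that is announced. Suppose the mechanism applied $f$ to one of these profiles, chosen uniformly at random. No player would expect her actions to affect the result, since each of her entries appears exactly once and is matched with uniformly distributed entries of the others.

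It is therefore enough to make the players believe in this lottery while the announced profile is in fact always selected. A sure event must appear to have probability $1/M$. Lemma 3 achieves this when $(n-1)\kappa>1$, which is the condition $\chi>1/n$.

The converse rests on the following lemma.

**Lemma 4.** *Suppose $\theta_{-1}$ is uniform on $K\ge2$ profiles and $|X|\le|\Theta_1|$. If $|X|\ge K^\kappa$, then for some private-value utilities, some social choice function into $X$ is not implementable.*

*Proof.* Take a surjection $\varphi:\Theta_1\to X$. Let $u_1(x,\theta_1)=\mathbf 1\{x\ne\varphi(\theta_1)\}$ and $f(\theta)=\varphi(\theta_1)$, and suppose $f$ is implemented. For each $x$, choose a type with $\varphi(\theta_1)=x$, and let $G_x$ be her perceived outcome lottery.

Her true outcome is $x$ with probability one, so Proposition 1 gives $G_x(x)>K^{-\kappa}$. By Lemma 1 she could obtain $G_{x'}$ by imitating another type, so $G_{x'}(x)\ge G_x(x)$. Fixing $x'$ and summing over $x$ gives $1>|X|K^{-\kappa}$, a contradiction. ∎

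### 4.2 Small Outcome Sets

Below the threshold, the obstacle is the size of the outcome set relative to the players' private information.

**Proposition 3.** *Fix any $\chi\in(0,1)$.*

1. *For every finite $X$ there is $\delta>0$ with the following property. In any environment in which two players have no type of probability above $\delta$, every social choice function into $X$ is implementable.*
2. *Let each player have $M$ equally likely types, and fix $\zeta\in(0,\kappa)$. For large $M$, every social choice function is implementable whenever $|X|\le M^{(n-1)\zeta}$. If $M^{(n-1)\kappa}\le|X|\le M$, this fails for some utilities.*

*Proof.* See Appendix B.

### 4.3 A Revelation Principle with One Extra Bit

Now fix $X$, finite sets $V_i$ of payoff types with independent full-support priors $p_i$, and utilities $u_i(x,v_i)$. Each player also observes a payoff-irrelevant digit $w_i\in[M]$, her *label*.

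Let $\mathcal I(\chi,M)$ be the set of maps $f:V\to\Delta(X)$ that arise as the true outcome of a $\chi$-CSE of some mechanism, conditional on payoff types. If $n=2$, all mechanisms are allowed. If $n\ge3$, we allow those in which at most one player has a choice at each history before the last stage.

**Definition 3.** For $c\in(0,1]$, let $\mathcal B(c)$ be the set of $f$ for which some $g:V\times\{0,1\}^n\to\Delta(X)$ satisfies two conditions:

1. $g(v,(0,\dots,0))=f(v)$ for all $v$.
2. If each opponent reports her payoff type truthfully and independently sends the bit 0 with probability $c$, then both $(v_i,0)$ and $(v_i,1)$ are optimal reports for every payoff type $v_i$ of every player $i$.

These conditions are linear in $g$, so $\mathcal B(c)$ is a polytope. The set $\mathcal B(1)$ consists of the Bayesian incentive compatible functions, since in that case $g$ can be taken to ignore the bits.

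**Proposition 4.** *For the mechanisms just described:*

1. *$\mathcal B(c_M)\subseteq\mathcal I(\chi,M)$ for all $\chi$ and $M$.*
2. *If $\chi\to0$ and $\chi\ln M\to\lambda\in[0,\infty)$, then $\mathcal I(\chi,M)$ converges to $\mathcal B(e^{-\lambda})$ in Hausdorff distance.*

*Proof.* See Appendix B.

In this limit, the effect of cursedness over any number of stages reduces to a single error. Each player always sends the bit 0, while the others expect her to do so with probability $e^{-\lambda}$. The designer's limiting problem is a linear program.

### 4.4 Auctions with Independent Private Values

There are $n$ bidders for one object, with quasilinear utility. Values are independent and uniform on $\{0,1/M,\dots,1-1/M\}$, where $M$ is a power of two. There are no additional labels and no restrictions on timing. A mechanism together with a $\chi$-CSE is *admissible* if:

- (i) payments are nonnegative at every terminal history;
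- (ii) each bidder has a strategy that guarantees a zero payment;
- (iii) in actual play, nobody ever pays more than the value of what she receives.

Let $\mathrm{Rev}(\chi,M)$ be the supremum of admissible expected revenue. As $M\to\infty$, the full surplus tends to $n/(n+1)$. The optimal Bayesian revenue of Myerson (1981) tends to $\mathrm{Rev}^B=\mathbb E(2\max_iv_i-1)^+$, where the $v_i$ are uniform on $[0,1]$.

**Proposition 5.** *Let $M\to\infty$ and $\chi\ln M\to\lambda\in[0,\infty]$.*

1. *If $\lambda=0$, then $\mathrm{Rev}(\chi,M)\to\mathrm{Rev}^B$.*
2. *$\mathrm{Rev}(\chi,M)\to n/(n+1)$ if and only if*
$$\lambda\ \ge\ \frac1{n-1}\ln\frac n{n-1}.$$

*Proof.* See Appendix B.

In particular, the seller asymptotically extracts the full surplus for every fixed $\chi>0$. In the auction that does so, bidders reveal the trailing digits of their values and then bid. The winner gets a rebate if a rival retracts her announcement, which never happens. The construction can be short. With five bidders and $\chi\ge0.11$, revealing only the last binary digit brings revenue within $1/M$ of the full surplus.

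## 5 Concluding Remarks

With private values, static cursedness leaves the implementable set unchanged. Sequential cursedness can remove every incentive constraint, and whether it does depends on the amount and the division of private information. The table summarizes the results.

| Setting (independent private values) | Condition | Conclusion |
|---|---|---|
| Uniform digits, large $M$, all finite $X$ | if and only if $\chi>d/D$ | Everything is implementable |
| Fixed $X$, two diffuse enough priors | any $\chi\in(0,1)$ | Everything is implementable |
| Labels; two players or turn-taking | $\chi\to0$, $\chi\ln M\to\lambda<\infty$ | The limit set is $\mathcal B(e^{-\lambda})$ |
| Admissible auctions, uniform values | if and only if $\lambda\ge\frac1{n-1}\ln\frac n{n-1}$ | Full surplus in the limit |

The results have several limitations. Our mechanisms are tuned to a known common $\chi$, rely on indifference, and have other equilibria. Full implementation is left open, as is the exact threshold for nonuniform priors. With three or more players, early simultaneous moves make cursed beliefs correlated across opponents, and we do not know the analogue of Proposition 4 for such mechanisms.

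The analysis also suggests a test of CSE. In the auction of Section 4.4, bidders value a rebate that a Bayesian would know is never paid. An experiment that varies the number of digits revealed before bidding could measure this effect, which is absent under CE.

## References

Aumann, R. J., and M. Maschler, with R. E. Stearns (1995): *Repeated Games with Incomplete Information*. MIT Press.

Azrieli, Y., and R. Das (2026): "Sequential Non-Bayesian Persuasion," arXiv:2508.09464.

Bose, S., and L. Renou (2014): "Mechanism Design with Ambiguous Communication Devices," *Econometrica*, 82.

Chen, Y., A. Eden, and J. Wang (2021): "Cursed yet Satisfied Agents," arXiv:2104.00835.

Cohen, S., and S. Li (2023): "Sequential Cursed Equilibrium," arXiv:2212.06025.

Crémer, J., and R. P. McLean (1988): "Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions," *Econometrica*, 56.

Eliaz, K., and R. Spiegler (2007): "A Mechanism-Design Approach to Speculative Trade," *Econometrica*, 75.

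Epstein, L. G., J. Noor, and A. Sandroni (2010): "Non-Bayesian Learning," *B.E. Journal of Theoretical Economics*, 10.

Eyster, E., and M. Rabin (2005): "Cursed Equilibrium," *Econometrica*, 73.

Fong, M.-J., P.-H. Lin, and T. R. Palfrey (2023): "Cursed Sequential Equilibrium," arXiv:2301.11971.

Jackson, M. O., and H. F. Sonnenschein (2007): "Overcoming Incentive Constraints by Linking Decisions," *Econometrica*, 75.

Jehiel, P. (2011): "Manipulative Auction Design," *Theoretical Economics*, 6.

Kalai, E., and E. Lehrer (1993): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61.

Kobayashi, M. (2026): "Dynamic Non-Bayesian Persuasion," arXiv:2508.12328.

Myerson, R. B. (1979): "Incentive Compatibility and the Bargaining Problem," *Econometrica*, 47.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6.

von Stengel, B. (1996): "Efficient Computation of Behavior Strategies," *Games and Economic Behavior*, 14.

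Yang, F., and K. H. Yang (2026): "Stochastic Optimization and Coupling," arXiv:2603.11448.

## Appendix A: Omitted Proofs of Section 3

### Proof of Corollary 1

Fix any strategy of type $\theta_i$, and write $p=\mathcal F(\theta_{-i}|\theta_i)$. Let $P$ and $Q$ be the true and perceived joint laws of $\theta_{-i}$ and the terminal history. By Proposition 1, both dominate the measure $p^\kappa P$. Its total mass is $\mathbb E\,p^\kappa\ge1+\kappa\,\mathbb E\ln p=1-\kappa H$.

True and perceived payoffs therefore differ by at most $\kappa H$ for every strategy. Apply this to the deviation and to the equilibrium strategy, which maximizes the perceived payoff. ∎

### Proof of Lemma 2

Let $I\subseteq J$ be the set of currently intact players, and let $w_j$ be player $j$'s digit. We show by induction that, under $i$'s belief and conditional on $I$, the digits of the players in $I$ are independent and uniform on their lists. This holds initially.

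Suppose it holds when the lists have $m\ge2$ entries. Conditional on $I$, an intact player strikes a given entry with probability $\frac{m-1}m\cdot\frac1{m-1}=\frac1m$. Every other player also does so with probability $1/m$, and the choices are independent. This proves part 1 at the current stage.

After the strikes $(a_j)_{j\in J}$, the multiplier (2) is
$$\chi+(1-\chi)\prod_{j\in I}\ell_j,\qquad \ell_j=\frac m{m-1}\mathbf 1\{w_j\ne a_j\}.$$
It depends on the digits only through $I$ and the new intact set $I'$. Under the old belief, conditional on $(I,I')$, the digits of the players in $I'$ are independent and uniform on the new lists. Hence the induction hypothesis is preserved.

Now fix $S\subseteq J$ with $|S|=s$, and condition on any $I\supseteq S$. Under the old belief, the event $S\subseteq I'$ has probability $(1-1/m)^s$. The product $\prod_{j\in I}\ell_j$ has mean one and vanishes outside that event. The probability that all of $S$ is intact is therefore multiplied by $\chi(1-1/m)^s+1-\chi$. This proves the formula for $\gamma_s$.

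For the upper bounds, use $1+x\le e^x$, $(1-1/m)^s\le1-s/m+s^2/(2m^2)$ and $\sum_{m=2}^M1/m\ge\ln(M/2)$. For $s=1$ the quadratic term is not needed. For the lower bound on $c_M$, use $1-\chi/m\ge(1-1/m)^\chi$. ∎

### Proof of Lemma 3

Write $k'=k-1$ and choose $\zeta'\in(\zeta,\kappa)$. Since $(1-\chi)\zeta'<\chi$, we can fix $\varepsilon\in(0,1)$ such that
$$b:=(1-\chi)\,\zeta'(1-\varepsilon)^{-k'}<\chi.$$
Set $\tau=\lfloor\zeta'\varepsilon^{-1}\ln M\rfloor$.

**Step 1: Beliefs along the silent path.** Consider a participant at stage $t$ of the confession protocol, when everyone has said 0 so far. Define:

- $\alpha_t$, her forecast that all the other participants now say 0;
- $\beta_t$, her forecast that they all say 1;
- $\rho_t$, her belief that at least one of them is intact.

By Lemma 2 and inclusion-exclusion, her initial belief that the set of intact opponents is exactly $I$ depends only on $|I|$. It is the same for every participant and every elimination history. Updating preserves this symmetry, so $\alpha_t$, $\beta_t$ and $\rho_t$ do not depend on the participant or on that history. Every set $I$ has positive probability, so all forecasts are positive.

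For $t\le\tau$ we have $\alpha_t\ge(1-\varepsilon)^{k'}$. If everyone says 0 at such a stage, the belief in a set $I$ of size $s$ is multiplied by
$$\chi+(1-\chi)\frac{(1-\varepsilon)^{k'-s}}{\alpha_t}\le1+(1-\chi)\big[(1-\varepsilon)^{-s}-1\big]\le\exp\big\{(1-\chi)s\varepsilon(1-\varepsilon)^{-k'}\big\}.$$
The last step uses $1-(1-\varepsilon)^s\le s\varepsilon$. Over at most $\tau$ stages, the total multiplier is at most $M^{bs}$. The initial belief in $I$ is at most $\gamma_s$. Hence, for every $t\le\tau+1$,
$$\rho_t\le\delta_M:=\sum_{s=1}^{k'}\binom{k'}s2^se^{s^2}M^{-(\chi-b)s},$$
and $\delta_M\to0$ as $M\to\infty$.

**Step 2: Bounds on forecasts.** Step 1 gives
$$\alpha_t\le(1-\varepsilon)^{k'}+\delta_M\ \ (t\le\tau),\qquad\alpha_{\tau+1}\le\delta_M,\qquad\beta_t\ge(1-\delta_M)\varepsilon^{k'}\ \ (t\le\tau+1).$$
Define $y_t=\prod_{l=t}^{\tau+1}\alpha_l$, with $y_{\tau+2}=1$, and let $A_k=y_1$.

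For large $M$ we have $y_t\le\delta_M\le\beta_t$ for all $t\le\tau+1$. Since $1-\varepsilon<e^{-\varepsilon}$, we also have $\alpha_t\le e^{-k'\varepsilon}$ for all $t\le\tau$. Consequently, for large $M$,
$$A_k\le e^{-k'\varepsilon\tau}\le e^{k'\varepsilon}M^{-k'\zeta'}\le M^{-k'\zeta}.$$

**Step 3: Outcomes.** Write $G[y]=yG+(1-y)R$ for $y\in[0,1]$. If all participants say 1 at stage $t$, the outcome is $G[y_t/\beta_t]$, which is a lottery by Step 2. If some but not all say 1, the outcome is $G[0]$.

We show by backward induction that the game from stage $t$ is neutral for each participant, with value $G[y_t]$. This is assumed for $t=\tau+2$. At stage $t$, saying 0 gives $G$ the perceived weight $\alpha_ty_{t+1}=y_t$. Saying 1 gives it the perceived weight $\beta_t\cdot y_t/\beta_t=y_t$. The two lotteries coincide, which completes the induction. ∎

## Appendix B: Omitted Proofs of Section 4

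### Proof of Proposition 2

For part 2, number the players so that $d_1=d$. Apply Lemma 4 with $X=\Theta_1$ and $K=M^{D-d}$. Its condition $M^d\ge M^{(D-d)\kappa}$ is equivalent to $\chi\le d/D$.

For part 1, let $\zeta=d/(D-d)$. The assumption $\chi>d/D$ says that $\zeta<\kappa$. Take $M$ large enough for Lemma 3 to apply to each $k=2,\dots,n$, and set $A_1=1$. This requirement does not involve $X$, $f$ or the utilities.

**Step 1: The game form and the strategies.** There are $d$ rounds. The participants in round $r$ are
$$N_r=\{i:d_i\ge d-r+1\},\qquad k_r=|N_r|.$$
These sets are nonempty and increase with $r$. Player $i$ belongs to exactly $d_i$ of them, so $\sum_rk_r=D$.

In round $r$, the participants run the elimination protocol on their next unused digits. If $k_r\ge2$, they then run the confession protocol of Lemma 3. They use the strategies specified for these protocols. Behavior in each round depends only on that round's digits and the public history, so later digits remain fresh and Lemmas 2 and 3 apply in every round.

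If all rounds are completed, the announcements form a type profile $\hat\theta$, and the outcome is $f(\hat\theta)$. In actual play this happens with probability one, and $\hat\theta=\theta$. It remains to choose the outcomes at the stopping histories so that the strategies are optimal.

**Step 2: Weights.** Let $\eta_{d+1}=1$ and $\eta_r=MA_{k_r}\eta_{r+1}$. Then
$$\log_M\eta_r\le\sum_{l=r}^d\big[1-\zeta(k_l-1)\big].$$
The summands are nonincreasing in $l$, and their sum over all $l$ is $d-\zeta(D-d)=0$. Every tail sum is therefore nonpositive, and $\eta_r\le1$ for all $r$.

**Step 3: The induction statement.** At a history that begins round $r$, let $\bar f$ be the average of $f$ over the type profiles that agree with all announcements so far. We prove the following statement by backward induction on $r$.

> At each such history, and for every lottery $G\ge\eta_r\bar f$ (coordinatewise), the later stopping outcomes can be chosen so that the game is neutral for every player in $N_r$, with value $G$.

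Set $N_{d+1}=N$. For $r=d+1$ the inequality forces $G=f(\hat\theta)$, and the statement holds.

Suppose it holds for $r+1$. Fix a history that begins round $r$, and write $G=\eta_r\bar f+Z$, where $Z\ge0$ has total mass $1-\eta_r$. For $s\in[M]^{N_r}$, let $F(s)$ be the average of $f$ over the profiles that agree with the earlier announcements and have round-$r$ digits $s$. For $B\subseteq[M]^{N_r}$, let $F(B)$ be the average of $F$ on $B$.

**Step 4: Neutrality during elimination.** Suppose the lists $L_j$ have $m$ entries each, and let $L=\prod_{j\in N_r}L_j$. Define the lottery
$$W=\frac1M\Big[\sum_aF(a)+m\,F(L)\Big],$$
where the sum is over the $M-m$ profiles of strikes made so far in this round. Initially $W=\bar f$.

Let $m\ge2$, let participant $i$ strike any $a_i\in L_i$, and let $L'$ be the product of the new lists. By Lemma 2, she expects the other strikes to be independent and uniform. Hence
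$$\mathbb E\big[F(a)+(m-1)F(L')\big]=F(\{a_i\}\times L_{-i})+(m-1)F\big((L_i\setminus\{a_i\})\times L_{-i}\big)=m\,F(L).$$
Her expectation of the next value of $W$ thus equals its current value, whichever entry she strikes.

It therefore suffices to make the game after each elimination history neutral for $N_r$, with value $G'=\eta_rW+Z$.

**Step 5: Delivering the value $G'$.** Let $\hat s$ be the profile announced in this round. At the end of elimination, $W\ge F(\hat s)/M$. Writing $A=A_{k_r}$ and $\eta=\eta_{r+1}$, we obtain $G'\ge A\eta F(\hat s)$. Since $A\eta=\eta_r/M<1$, there is a lottery $R$ with
$$G'=A\eta F(\hat s)+(1-A\eta)R.$$

Put $G''=\eta F(\hat s)+(1-\eta)R$. By the induction hypothesis, the game from round $r+1$ can be made neutral with value $G''$ for all players in $N_{r+1}\supseteq N_r$. If $k_r=1$, then $A=1$ and $G''=G'$. If $k_r\ge2$, Lemma 3 makes the game from the start of the confession protocol neutral for $N_r$, with value $AG''+(1-A)R=G'$. This completes the induction.

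**Step 6: Conclusion.** Apply the statement to $r=1$ with $G=\bar f$. The construction makes the game neutral for $N_r$ from every history that begins round $r$. A player has no choice before her first round, so the entire game is neutral for every player. The strategies and their $\chi$-consistent beliefs therefore form a $\chi$-CSE for all private-value utilities. By Step 1, it implements $f$. ∎

### Proof of Proposition 3

Assume $|X|\ge2$, and let $U$ be the uniform lottery on $X$.

**Part 1.** Call the two players 1 and 2. Choose $M$ with $c_M<1/|X|$. If no type has probability above $\delta<1/M$, then each of $\Theta_1$ and $\Theta_2$ can be split into $M$ cells with probabilities within $\delta$ of $1/M$.

Player 1, and then player 2, runs the elimination protocol alone on the index of her cell. By (2), beliefs remain independent across players, and all opponents of a player hold the same belief about her. Let $e_j$ be the final belief that player $j$ is intact. For each of the finitely many histories, $e_j$ is continuous in the cell probabilities, and it equals $c_M$ when they are equal. Hence $0<e_j<1/|X|$ at all these histories if $\delta$ is small enough.

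In the last stage everyone reports a type, and players 1 and 2 also send a bit. Their strategies are to report truthfully and to send 0 exactly when intact.

Fix the reports of players $3,\dots,n$ and suppress them. Let $f_1(\theta_1)$ be the perceived mean of $f(\theta_1,\cdot)$ conditional on player 2 being intact. Define $f_2(\theta_2)$ symmetrically, and let $f_0$ be the mean of $f$ conditional on both being intact. Set
$$g(\theta,00)=f(\theta),\qquad g(\theta,01)=\frac{U-e_2f_1(\theta_1)}{1-e_2},\qquad g(\theta,10)=\frac{U-e_1f_2(\theta_2)}{1-e_1},$$
$$g(\theta,11)=\frac{(1-e_1-e_2)U+e_1e_2f_0}{(1-e_1)(1-e_2)}.$$
These are lotteries because $e_j<1/|X|\le1/2$.

If player 1 sends $(\theta_1,0)$, she expects $e_2f_1(\theta_1)+U-e_2f_1(\theta_1)=U$. If she sends $(\theta_1,1)$, she expects
$$\frac{e_2(U-e_1f_0)+(1-e_1-e_2)U+e_1e_2f_0}{1-e_1}=U.$$
The same holds for player 2. Averaging over player 1's message shows that every other player also expects $U$, whatever she reports. The game is thus neutral for everyone, and its true outcome is $f$.

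**Part 2.** Let all players run one elimination protocol and one confession protocol, with outcome $f(\hat\theta)$ if the latter is passed. For large $M$, Lemma 3 gives $A_n\le M^{-(n-1)\zeta}\le1/|X|$. So for each $\hat\theta$ there is a lottery $R$ with $A_nf(\hat\theta)+(1-A_n)R=U$. With the corresponding stopping outcomes, the whole game is neutral with value $U$. The negative statement is Lemma 4 with $K=M^{n-1}$. ∎

### Proof of Proposition 4

**Step 1: Proof of part 1.** Let $g$ witness $f\in\mathcal B(c_M)$. The players run the elimination protocol on their labels, one player at a time. In the last stage each reports her payoff type and sends the bit 0 exactly when she is intact. The mechanism applies $g$.

By (2) and Lemma 2, the last-stage forecast at every history is the distribution in Definition 3, with $c=c_M$. The prescribed last-stage messages are therefore optimal. The resulting perceived payoff does not depend on the history, so all earlier actions are optimal too. In actual play every bit is 0, and the outcome is $f$.

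**Step 2: Approximating $\mathcal B(c)$.** Let $c=e^{-\lambda}$. By Lemma 2, $c_M\to c$. Let $g$ witness $f\in\mathcal B(c)$. If $c=1$, take $g$ to ignore the bits, so that $f\in\mathcal B(c_M)$.

If $c<1$, let the mechanism independently convert each submitted bit $b'$ into a bit $b$ before applying $g$. Use the monotone coupling with $\Pr(b'=0)=c_M$ and $\Pr(b=0)=c$, so that $\Pr(b=0\,|\,b'=0)=\min\{1,c/c_M\}$. Both truthful messages remain optimal. This gives an element of $\mathcal B(c_M)$ within total variation distance $n(1-\min\{1,c/c_M\})$ of $f$ at every $v$. The distance tends to zero uniformly in $f$.

By compactness, it remains to show that every limit of elements of $\mathcal I(\chi,M)$ lies in $\mathcal B(c)$. Normalize utilities to $[0,1]$, let $\underline p=\min_{j,v}p_j(v)$, and fix a $\chi$-CSE with outcome $f$.

**Step 3: Beliefs are products.** For each player $j$ there are full-support beliefs $\nu_j(\cdot|h)$ over her types, equal to the prior at the initial history, such that with $\bar\sigma_j=\sum_{\theta_j}\nu_j\sigma_j$,
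$$\bar\sigma_j(a_j|h)\,\nu_j(\theta_j|(h,a))=\nu_j(\theta_j|h)\big[\chi\bar\sigma_j(a_j|h)+(1-\chi)\sigma_j(a_j|h,\theta_j)\big],\tag{3}$$
and $\mu_i=\prod_{j\ne i}\nu_j$ at every nonterminal history.

To see this for totally mixed strategies, define $\nu_j$ by (3). Before the last stage, at most one opponent of $i$ has a choice. The multiplier (2) is then the multiplier in (3) for that opponent, so the product form is preserved. The general case follows by taking limits along a subsequence. In particular, $\bar\sigma_{-i}=\prod_{j\ne i}\bar\sigma_j$ at every stage, including the last.

**Step 4: Two domination inequalities.** The *realization plan* of a behavioral strategy of player $j$ assigns to each history the product of her action probabilities along it. Plans are exactly the nonnegative functions $r$ that equal one at the initial history, have $r(h,a)$ independent of $a_{-j}$, and satisfy $\sum_{a_j}r(h,a)=r(h)$ (von Stengel, 1996). Mixtures of plans are plans. If two plans satisfy $r\ge tr'$ with $0\le t<1$, then $(r-tr')/(1-t)$ is also a plan.

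For type $(v,w)$ of player $j$, let $\pi_j^{v,w}$ be the plan of $\sigma_j$, and let $q_j^{v,w}$ be the plan of $\chi\bar\sigma_j+(1-\chi)\sigma_j$. Let $P_j^v$ and $Q_j^v$ be their averages over $w$, and let $\bar\pi_j$ be the plan of $\bar\sigma_j$. Iterating (3) gives $p_j(v)q_j^{v,w}(h)/M=\bar\pi_j(h)\nu_j(v,w|h)$. Consequently,
$$p_j(v)Q_j^v(h)=\bar\pi_j(h)\nu_j(v|h),\qquad\sum_vp_j(v)Q_j^v=\bar\pi_j.\tag{4}$$
The proof of Proposition 1, applied to (3), gives
$$Q_j^v\ge c'P_j^v,\qquad c'=(\underline p/M)^\kappa<1.\tag{5}$$

Next define $\tilde\sigma_j(\cdot|h,v)=\sum_w\nu_j(w|v,h)\,\sigma_j(\cdot|h,v,w)$, with plan $\tilde\pi_j^v$. Summing (3) over $w$ shows that the marginal $\nu_j(v|h)$ satisfies (3) with $\tilde\sigma_j$ in place of $\sigma_j$. By (4), $Q_j^v$ is then the plan of $\chi\bar\sigma_j+(1-\chi)\tilde\sigma_j$. A second application of the proof of Proposition 1 gives a bound that does not involve $M$:
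$$Q_j^v\ge\underline p^{\,\kappa}\,\tilde\pi_j^v.\tag{6}$$

**Step 5: The direct mechanism.** Define
$$r_j(v,0)=P_j^v,\qquad r_j(v,1)=\frac{Q_j^v-c'P_j^v}{1-c'}.$$
These are plans by (5). Let $g(v,b)$ be the outcome of the original mechanism when each player $j$ uses $r_j(v_j,b_j)$. Then $g(v,(0,\dots,0))=f(v)$.

Suppose each opponent of $i$ reports truthfully and sends 0 with probability $c'$. By (4), opponent $j$'s average plan is $\bar\pi_j$. Type $v_i$'s payoff from a message $(v_i',b_i)$, denoted $U_i(v_i',b_i|v_i)$, is therefore her perceived payoff from the plan $r_i(v_i',b_i)$ in the original equilibrium.

By Lemma 1, all types with payoff type $v_i$ solve the same dynamic program. Each $\sigma_i(\cdot|h,v_i,w)$ uses only actions that are optimal in it, and hence so does $\tilde\sigma_i(\cdot|h,v_i)$. Thus both $P_i^{v_i}$ and $\tilde\pi_i^{v_i}$ are optimal plans. By (6), the plan $Q_i^{v_i}$ loses at most $1-\underline p^{\,\kappa}$. It follows that
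$$U_i(v_i,0|v_i)\ge U_i(v_i',b_i|v_i)\quad\text{for all }(v_i',b_i),$$
$$(1-c')\big[U_i(v_i,0|v_i)-U_i(v_i,1|v_i)\big]\le1-\underline p^{\,\kappa}.$$

Now let $\chi\to0$ and $\chi\ln M\to\lambda$, and take a subsequence along which $g$ converges. Then $c'\to c$ and $\underline p^{\,\kappa}\to1$. If $c<1$, the limit of $g$ satisfies Definition 3. If $c=1$, the first inequality shows that the limit of $f$ is Bayesian incentive compatible. In both cases the limit of $f$ lies in $\mathcal B(c)$. ∎

### Proof of Proposition 5

**Step 1: A constraint on every admissible auction.** Fix a bidder, and let $C=M^{-(n-1)\kappa}$. For value $v$, let $x(v)$ and $t(v)$ be her true winning probability and expected payment. Let $\hat x(v)$ and $\hat t(v)$ be the perceived ones. Her true rent is $\rho(v)=vx(v)-t(v)$, which is nonnegative by (iii).

By Proposition 1, her perceived law of the terminal history dominates $C$ times the true law. Hence $y:=\hat x-Cx$ takes values in $[0,1-C]$. By (i), we also have $\hat t\ge Ct$.

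Her perceived payoff is $\hat u(v)=v\hat x(v)-\hat t(v)$. It satisfies $\hat u(0)\ge0$ by (ii). Since she can imitate the next lower type, $\hat u(v+1/M)\ge\hat u(v)+\hat x(v)/M$. Therefore
$$C\rho(v)+vy(v)\ \ge\ \hat u(v)\ \ge\ \frac1M\sum_{v'<v}\big[Cx(v')+y(v')\big].\tag{7}$$

**Step 2: Proof of part 1.** By (7), $\rho(v)\ge\frac1M\sum_{v'<v}x(v')-(1-C)/C$. Taking expectations gives
$$\mathbb E\,t(v)\le\mathbb E\big[x(v)(2v-1+1/M)\big]+(1-C)/C.$$
If $\lambda=0$, then $C\to1$. Summing over bidders gives $\limsup\mathrm{Rev}\le\mathrm{Rev}^B$. The second-price auction with reserve $1/2$ and truthful bidding is admissible, and it attains $\mathrm{Rev}^B$ in the limit.

**Step 3: Necessity in part 2.** Let $\lambda<\infty$, so that $\chi\to0$ and $C\to C_*=e^{-(n-1)\lambda}$. Suppose revenue tends to $n/(n+1)$. Extend $x$, $y$ and $\rho$ to step functions on $[0,1)$.

Revenue is realized surplus minus rents. Hence $\rho\to0$ in $L^1$, and realized surplus tends to the full surplus. Near ties have small probability, so the highest-value bidder wins with probability tending to one. Thus $x\to v^{n-1}$ in $L^1$.

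Along a subsequence, $y$ has a weak-$*$ limit with values in $[0,1-C_*]$, which we also call $y$. Let $Y(v)=\int_0^vy$. Passing to the limit in (7) gives
$$vy(v)\ge C_*\frac{v^n}n+Y(v)\quad\text{for almost every }v.$$
Hence $(Y(v)/v)'\ge C_*v^{n-2}/n$. Since $Y\ge0$, integration gives $Y(v)/v\ge C_*v^{n-1}/(n(n-1))$. Substituting back,
$$1-C_*\ge y(v)\ge\frac{C_*v^{n-1}}{n-1}\quad\text{for almost every }v.$$
Letting $v\to1$ gives $C_*\le(n-1)/n$, which is the stated bound on $\lambda$.

**Step 4: Sufficiency in part 2.** Fix a power of two $K\le M/2$, and let $M'=M/K$. Write each value as $v=k/K+w/M$, with *level* $k\in\{0,\dots,K-1\}$ and $w\in\{0,\dots,M'-1\}$. These two components are independent and uniform.

The bidders run the elimination protocol on $w$, one bidder at a time. In the last stage each reports her level and sends the bit 0 exactly when she is intact. The highest reported level wins, with ties broken uniformly. Losers pay nothing.

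At every last-stage history, a bidder expects her rivals' levels to be independent and uniform. Independently of those levels, she expects all their bits to be 0 with probability $C'=(c_{M'})^{n-1}<1$. Reporting level $k$ wins with perceived probability
$$z_k=\frac{(k+1)^n-k^n}{nK^{n-1}}.$$
Let $b_k=k/K$, and define
$$T_k=b_kz_k-\frac1K\sum_{l<k}z_l=b_kz_k-\frac{b_k^n}n,\qquad\bar P_k=\frac{T_k}{z_k}.$$
Since $z_k\ge b_k^{n-1}$, we have $\frac{n-1}nb_k\le\bar P_k\le b_k$.

A winner who reported $k$ pays $P_k=\min\{b_k,\bar P_k/C'\}$ if all her rivals sent 0. Otherwise she pays $(\bar P_k-C'P_k)/(1-C')$, which is nonnegative. Her perceived expected payment from reporting $k$ is therefore $T_k$.

Since $T_k-T_{k-1}=b_k(z_k-z_{k-1})$, raising the report from $k-1$ to $k$ changes her perceived payoff by $(v-b_k)(z_k-z_{k-1})$. Reporting her true level is thus optimal. Her own bit and strikes do not affect her perceived payoff, so the strategies form a $\chi$-CSE. Reporting level 0 guarantees a zero payment, and in actual play the winner pays $P_k\le b_k\le v$. The auction is admissible.

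The actual price satisfies
$$P_k\ge b_k\min\Big\{1,\frac{n-1}{nC'}\Big\}.$$
For fixed $K$, Lemma 2 gives $C'\to e^{-(n-1)\lambda}$, where $e^{-\infty}=0$. Under the stated condition this limit is at most $(n-1)/n$. Hence $\liminf\mathrm{Rev}\ge n/(n+1)-1/K$. Since $K$ can be arbitrarily large, and (iii) bounds revenue by the full surplus, part 2 follows.

For the example in the text, take $n=5$ and $M'=2$. If $\chi\ge0.11$, then $C'=(1-\chi/2)^4\le4/5$. The winner therefore pays $b_k$, which is within $1/M$ of the highest value. ∎
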